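# Worst-Case Decay Rates for Scaled, Reshaped and Convex Local Terminal Sets in Distributed Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many distributed Model Predictive Control (MPC) schemes pair a sum of local quadratic terminal costs with a Cartesian product of local terminal sets. Decrease of the cost does not make such a product invariant, and an invariant product with nonempty interior may not exist. This paper determines how fast the cost must decay to guarantee that one exists. For linear networks with a given terminal gain, the worst-case threshold is found up to universal constants, for every undirected coupling graph and every list of subsystem dimensions. Three kinds of local sets are treated: level sets of the local costs, arbitrary ellipsoids, and arbitrary convex bodies. If each subsystem has at most $d$ states, reshaping the ellipsoids improves the threshold by a factor $O(d^{1/4})$, and convex bodies improve it by a further factor $O((1+\ln d)^{1/4})$. Both orders are attained. On a planar graph with maximum degree $\Delta\ge1$ and $d$ states per subsystem, the threshold for ellipsoids and for convex bodies is of order $\min\{d,\Delta\}^{-1/4}$.

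## 1 Introduction

Terminal ingredients for distributed MPC have to respect the structure of the network. A sum of local quadratic terminal costs and a neighbour-based terminal gain can be synthesized as in [1]. In [2], the level sets of the local costs serve as local terminal sets, and their sizes are adapted online. In [3], the sizes, centers and terminal controller are all reconfigured online, while the shapes remain those of the local costs. It is pointed out there that invariance of the product must be imposed in addition to the Lyapunov conditions. Sufficient conditions for an invariant product are available through linear matrix inequalities (LMIs) [4] and comparison systems [5]. A stable network without an invariant product is given in [6], where existence conditions are left for future work. Other work derives block-diagonal Lyapunov functions from comparison systems [7], or avoids terminal sets through finite-step Lyapunov functions [8]. The usual comparison argument turns a Lyapunov decay rate $\mu$ into a contraction factor $\mu\sqrt{\rho}$ for a product of level sets, where $\rho$ is the spectral radius of the coupling graph with self-loops. This estimate ignores the dimensions of the subsystems and the choice of shapes, and it is unbounded even on trees.

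We ask which decay rate makes the extra invariance constraint of [3] solvable, and how the answer changes if the shapes may also be chosen. For every undirected graph and all subsystem dimensions, we determine the worst-case threshold up to universal constants for scaled level sets, for ellipsoids and for convex bodies (Theorem 4.1). The three thresholds are governed by three different graph indices. The sufficient conditions for the first two classes are certified by the S-lemma inequality used in [3], so that inequality costs only a constant factor in the worst case.

The closest earlier result known to us concerns scalar entries. Davidson and Donsig [9, Theorem 2.3] showed that the largest norm of a Schur multiplier with entries bounded by one on a given pattern is of the order of the square root of the pattern's maximal density. For scalar subsystems our three classes coincide, and our theorem is the counterpart of theirs. The dependence on dimensions and shapes is the new part. Our lower bounds adapt the degree normalization of [9, Lemma 2.9] and use the signing method of Marcus, Spielman and Srivastava [10, 11].

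Section 2 formulates the problem. Section 3 constructs the terminal sets, and Section 4 shows that the constructions are optimal up to constants. Section 5 works out two families of networks, and Section 6 concludes.

## 2 PROBLEM FORMULATION

Consider $M$ subsystems with states $x_i\in\mathbb R^{n_i}$, and let $n=\sum_i n_i$ and $d=\max_i n_i$. The neighbour sets $\mathcal N_i$ satisfy $i\in\mathcal N_i$, and $j\in\mathcal N_i$ if and only if $i\in\mathcal N_j$. Let $\mathcal G$ be the set of ordered pairs $(i,j)$ with $j\in\mathcal N_i$.

In coordinates centered at an equilibrium, the dynamics $x_i^+=A_ix_{\mathcal N_i}+B_iu_i$ and the terminal controller $u_i=K_ix_{\mathcal N_i}$ give
$$x^+=Fx,\qquad F_{ij}=0\ \text{ for }(i,j)\notin\mathcal G .$$
All matrices called $F$ below have this block pattern. We assume that a block-diagonal $P\succ0$ satisfies
$$F^\top PF\preceq\mu^2P. \tag{1}$$
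After local changes of coordinates, $P=I$ and (1) reads $\|F\|\le\mu$. We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ and $\rho(\cdot)$ for the Euclidean norm, operator norm, Frobenius norm and spectral radius.

Let $X=X_1\times\dots\times X_M$, where each $X_i$ is compact, convex, symmetric about the origin and has nonempty interior. We call $X$ *$\lambda$-contractive* if $FX\subseteq\lambda X$. In terms of the support functions $h_i$ of the sets $X_i$, this means
$$\sum_{j\in\mathcal N_i}h_j(F_{ij}^\top y)\le\lambda h_i(y)\qquad\text{for all } i \text{ and } y\in\mathbb R^{n_i}. \tag{2}$$
For ellipsoids $X_i=\{x_i:x_i^\top Q_i^{-1}x_i\le1\}$, the Cauchy–Schwarz inequality shows that (2) follows from
$$\sum_{j\in\mathcal N_i}\frac{F_{ij}Q_jF_{ij}^\top}{p_{ij}}\preceq\lambda^2Q_i,\qquad p_{ij}>0,\qquad\sum_{j\in\mathcal N_i}p_{ij}=1\qquad\text{for all } i. \tag{3}$$
With $\lambda=1$ and $Q_i=\alpha_iP_i^{-1}$, this is the Schur complement form of the invariance inequality in [3, Proposition 3.1], for sets centered at the equilibrium and positive multipliers.

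We consider three classes of local sets:

- **S:** scaled level sets of the local costs, which are Euclidean balls in our coordinates;
- **E:** arbitrary ellipsoids;
- **C:** arbitrary convex bodies as above.

For a class $\bullet$, let $\lambda_\bullet(F)$ be the infimum of all $\lambda$ for which it contains a $\lambda$-contractive product, and define
$$\kappa_\bullet=\sup_{\|F\|\le1}\lambda_\bullet(F). \tag{4}$$
Then $\kappa_C\le\kappa_E\le\kappa_S$, and $1/\kappa_\bullet$ is the threshold we seek. If $\mu<1/\kappa_\bullet$, every network satisfying (1) has an invariant product in the class. It can be shrunk to meet any state and input constraints that hold strictly at the equilibrium. If $\mu>1/\kappa_\bullet$, some network satisfying (1) has no invariant product in the class.

**Remark 2.1.** Free centers, asymmetry and nonconvexity do not change the thresholds. Suppose that a bounded product $X$ with nonempty interior is invariant for $x^+=Fx+b$. Then the closed convex hull of $X-X$ is a $1$-contractive product for $F$. This operation preserves the shapes of ellipsoids.

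**Remark 2.2.** Definition (4) concerns a given closed-loop matrix. The upper bounds below need no change of gain. The lower bounds hold against every gain when $F$ describes an unactuated network. Such a network can be made controllable by adding one subsystem, adjacent to all others, with $z^+=u$ and $x^+=Fx+z$. This does not create an invariant product, as one sees by fixing $z$ in its local set and applying Remark 2.1.

We now define the graph indices. Call a nonnegative $M\times M$ matrix $m$ *admissible* if it is supported on $\mathcal G$ and satisfies $\sum_jm_{ij}^2\le1$ for all $i$ and $\sum_im_{ij}^2\le n_j$ for all $j$. Set
$$\gamma_S=\max_{m\text{ admissible}}\rho(m)^2, \tag{5}$$
$$\gamma_E=\max_{s\ge0,\ s\ne0}\frac{\sum_{(i,j)\in\mathcal G}w_{ij}(s)}{\sum_is_i},\qquad w_{ij}(s)=\min\big\{\sqrt{s_is_j},\ \sqrt{n_j}\,s_i,\ \sqrt{n_i}\,s_j\big\}, \tag{6}$$
$$\gamma_C=\max_{k_i\in\{0,1,\dots,n_i\},\ k\ne0}\frac{\sum_{(i,j)\in\mathcal G}\sqrt{k_ik_j}}{\sum_ik_i}. \tag{7}$$
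All three are at least one. For scalar subsystems, $\gamma_C$ is one plus the maximum average degree of a subgraph. As all $n_i$ tend to infinity, it tends to the spectral radius of $\mathcal G$.

## 3 TERMINAL SET DESIGN

Throughout this section $\|F\|\le1$, so that
$$\sum_j|F_{ij}^\top y|^2\le|y|^2,\qquad\sum_i|F_{ij}g|^2\le|g|^2 . \tag{8}$$
We first record two standard facts about (3). The second is the familiar $\pi/2$ bound for semidefinite relaxations; see [12].

**Lemma 3.1.** *Let $Q_i\succ0$ for all $i$.*

*(a) Suppose that $\sum_j\sqrt{\operatorname{tr}(YF_{ij}Q_jF_{ij}^\top)}\le\theta\sqrt{\operatorname{tr}(YQ_i)}$ for all $i$ and $Y\succeq0$. Then, for every $\lambda>\theta$, (3) holds with suitable $p_{ij}$.*

*(b) Suppose that the product of the corresponding ellipsoids is $\theta$-contractive. Then, for every $\lambda>\sqrt{\pi/2}\,\theta$, (3) holds with suitable $p_{ij}$.*

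*Proof.* (a) Fix $i$ and put $C_j=F_{ij}Q_jF_{ij}^\top$. The function $\sum_j\operatorname{tr}(YC_j)/p_j$ is convex in the positive probability vector $p$. It is linear in $Y$ on the compact convex set $\{Y\succeq0:\operatorname{tr}(YQ_i)=1\}$. Its infimum over $p$ is $(\sum_j\sqrt{\operatorname{tr}(YC_j)})^2\le\theta^2$, so the claim follows from the minimax theorem.

(b) Let $y$ be a centered Gaussian vector with covariance $Y$, and let $C\succeq0$. Then $y^\top Cy$ is a nonnegative combination of squares of standard normal variables, with total weight $\operatorname{tr}(YC)$. Concavity of the square root gives
$$\sqrt{2/\pi}\,\sqrt{\operatorname{tr}(YC)}\le\mathbb E\sqrt{y^\top Cy}\le\sqrt{\operatorname{tr}(YC)} .$$
Take expectations in (2) and apply (a). ∎

We begin with the sets used in [3].

**Proposition 3.1.** *For every $\lambda>\sqrt{\gamma_S}$, (3) has a solution with $Q_i=r_i^2I$ and $r_i>0$.*

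*Proof.* For $r$ in the probability simplex, let
$$\Psi_i(r)=\max_{Y\succeq0,\ \operatorname{tr}Y=1}\ \sum_jr_j\sqrt{\operatorname{tr}(YF_{ij}F_{ij}^\top)} .$$
Fix $\epsilon>0$. Brouwer's theorem, applied to the normalization of $\Psi+\epsilon\mathbf 1$, gives $r>0$ and $\theta>0$ with $\Psi(r)+\epsilon\mathbf1=\theta r$.

Choose maximizers $Y_i$ and put $m_{ij}^2=\operatorname{tr}(Y_iF_{ij}F_{ij}^\top)$. By (8), $\sum_jm_{ij}^2\le1$ and $\sum_im_{ij}^2\le\sum_i\|F_{ij}\|_{\mathrm F}^2\le n_j$, so $m$ is admissible. Since $(m+\epsilon\mathbf1\mathbf1^\top)r=\theta r$, we have $\theta=\rho(m+\epsilon\mathbf1\mathbf1^\top)$. The admissible matrices form a compact set, so $\theta<\lambda$ for small $\epsilon$. As $\Psi(r)\le\theta r$, Lemma 3.1(a) applies. ∎

Next, the shapes are set free. The multipliers are chosen as explicit functions of the Frobenius norms of neighbouring shape matrices.

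**Proposition 3.2.** *For every $\lambda>\sqrt{3\gamma_E}$, (3) has a solution with $Q_i\succ0$.*

*Proof.* We may assume $F\neq0$. For $Q=(Q_i)$ with $Q_i\succ0$, put
$$s_i=\|Q_i\|_{\mathrm F},\qquad w_{ij}=w_{ij}(s),\qquad\omega_i=\sum_{j\in\mathcal N_i}w_{ij},\qquad p_{ij}=w_{ij}/\omega_i .$$
Let $\Psi_i(Q)$ be the left-hand side of (3) with these multipliers.

Write $q_{ia}$ for the eigenvalues of $Q_i$, and $t_{ia,jb}$ for the squared entries of $F$ in corresponding orthonormal eigenbases. By (8), the row and column sums of $t$ are at most one. Since $q_{ia}\le s_i$,
$$\frac{q_{ia}q_{jb}}{w_{ij}}\le\frac{q_{ia}^2}{2s_i}+\frac{q_{jb}^2}{2s_j}+\frac{q_{jb}}{\sqrt{n_j}}+\frac{q_{ia}}{\sqrt{n_i}} .$$
Multiply by $t_{ia,jb}$ and sum, using $\sum_aq_{ia}^2=s_i^2$ and $\sum_aq_{ia}\le\sqrt{n_i}\,s_i$. This gives
$$\sum_i\frac{\operatorname{tr}(Q_i\Psi_i(Q))}{\omega_i}\le3\sum_is_i . \tag{9}$$

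Now apply Brouwer's theorem to $D\mapsto\Psi(D+\epsilon I)/\sum_i\operatorname{tr}\Psi_i(D+\epsilon I)$ on the set $\{D_i\succeq0,\ \sum_i\operatorname{tr}D_i=1\}$. We obtain $Q=D+\epsilon I$ and $\theta>0$ with
$$\Psi_i(Q)=\theta(Q_i-\epsilon I)\preceq\theta Q_i .$$
The left-hand side of (9) then equals $\theta\sum_i(s_i^2-\epsilon\operatorname{tr}Q_i)/\omega_i$. By Cauchy–Schwarz and (6),
$$\sum_i\frac{s_i^2}{\omega_i}\ge\frac{(\sum_is_i)^2}{\sum_i\omega_i}\ge\frac{\sum_is_i}{\gamma_E}.$$
Moreover, $\omega_i\ge w_{ii}=s_i$ gives $\sum_i\operatorname{tr}Q_i/\omega_i\le n$, and $\sum_is_i\ge1/\sqrt d$. Hence $\theta\,(1/\gamma_E-\epsilon n\sqrt d)\le3$, and $\theta<\lambda^2$ for small $\epsilon$. ∎

For convex bodies we work with zonotopes. A finite list $Z$ of vectors in $\mathbb R^{n_i}$ generates the Minkowski sum $[Z]=\bigoplus_{g\in Z}[-g,g]$. Its circumradius and the total length of its generators are
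$$R(Z)=\max_{|y|=1}\sum_{g\in Z}|y^\top g|,\qquad L(Z)=\sum_{g\in Z}|g| .$$
For $0\le l\le\ell_i:=\lfloor\log_{16}n_i\rfloor$, define
$$\sigma_l(Z)=\min_{Z=Z'\sqcup Z''}\max\{2^lR(Z'),\ 2^{-l}L(Z'')\}. \tag{10}$$
This is a discrete version of the $K$-functional of real interpolation [13]. For a tuple $Z=(Z_1,\dots,Z_M)$, put
$$\Phi(Z)=\Big(\sum_i\sum_{l=0}^{\ell_i}\sigma_l(Z_i)^2\Big)^{1/2}.$$
Let $Z_i^+$ be the list of all $F_{ij}g$ with $j\in\mathcal N_i$ and $g\in Z_j$. The following estimate is proved in the Appendix.

**Lemma 3.2.** $\Phi(Z^+)\le100\sqrt{\gamma_C}\,\Phi(Z)$.

**Proposition 3.3.** *For every $\lambda>100\sqrt{\gamma_C}$, there is a $\lambda$-contractive product of convex bodies.*

*Proof.* Let $Z_i^{(0)}$ be a basis of $\mathbb R^{n_i}$, and let $Z^{(t+1)}=(Z^{(t)})^+$. Since $R\le L$, we have $R(Z_i)\le2\sigma_0(Z_i)\le2\Phi(Z)$. By Lemma 3.2, the Minkowski series
$$X_i=\bigoplus_{t\ge0}\lambda^{-t}[Z_i^{(t)}]$$
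converges to a symmetric convex body. It satisfies $\bigoplus_jF_{ij}X_j=\bigoplus_{t\ge0}\lambda^{-t}[Z_i^{(t+1)}]\subseteq\lambda X_i$. ∎

## 4 Tightness and Comparison

The matching lower bounds use matrices in which each row of each block has at most one nonzero entry. The obstruction to invariance then depends only on the moduli of the entries, and the signs can be used to make the operator norm small. The proofs of the following four lemmas are in the Appendix.

**Lemma 4.1.** *Suppose that the rows of a nonnegative matrix have squared norm at most $1$ and its columns have squared norm at most $2$. Then its entries can be given signs so that the operator norm is at most $1+\sqrt2$.*

**Lemma 4.2.** *There are matrices $F$ and $F'$ with block pattern $\mathcal G$ and norm at most $1+\sqrt2$ such that $\lambda_S(F)^2\ge\gamma_S$ and $\lambda_C(F')^2\ge\gamma_C/2$.*

For ellipsoids, each subsystem is split into channels that serve different neighbours. A convex body can be a product over the channels, whereas a single ellipsoid has to enclose all of them.

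**Lemma 4.3.** *For every positive vector $s$, there is a matrix $F$ with $\|F\|\le1+\sqrt2$ and*
$$\lambda_E(F)^2\ge\frac1{12\pi}\cdot\frac{\sum_{\mathcal G}w_{ij}(s)}{\sum_is_i}.$$

**Lemma 4.4.** *The indices satisfy $\gamma_S\le2\sqrt d\,\gamma_E$ and $\gamma_E\le2\sqrt{1+\ln d}\,\gamma_C$.*

**Theorem 4.1.** *For every undirected coupling graph and all dimensions $n_1,\dots,n_M$,*
$$\tfrac25\sqrt{\gamma_S}\le\kappa_S\le\sqrt{\gamma_S},$$
$$\tfrac1{15}\sqrt{\gamma_E}\le\kappa_E\le\sqrt{3\gamma_E},$$
$$\tfrac14\sqrt{\gamma_C}\le\kappa_C\le100\sqrt{\gamma_C}.$$
*The bounds for $\kappa_S$ and $\kappa_E$ remain true if contractivity must be certified by (3). Moreover,*
$$\kappa_S\le22\,d^{1/4}\kappa_E,\qquad\kappa_E\le10\,(1+\ln d)^{1/4}\kappa_C . \tag{11}$$

*Proof.* The upper bounds are Propositions 3.1–3.3, and the first two of these provide the certificate (3).

For the lower bounds, divide the matrices of Lemmas 4.2 and 4.3 by $1+\sqrt2$, and let $s$ approach a maximizer of (6). The constants follow from
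$$1+\sqrt2<\tfrac52,\qquad\sqrt{12\pi}\,(1+\sqrt2)<15,\qquad\sqrt2\,(1+\sqrt2)<4 .$$
Requiring a certificate can only increase the factors, so the lower bounds persist. Finally, (11) follows from Lemma 4.4, since $15\sqrt2<22$ and $4\sqrt6<10$. ∎

**Remark 4.1.** The inequalities (11) compare worst cases over all networks with a given graph and given dimensions. They do not bound the gain from reshaping for an individual matrix $F$.

## 5 EXAMPLES

We evaluate the indices on two families. They show that neither order in (11) can be improved.

### 5.1 Planar Networks

**Proposition 5.1.** *Let the coupling graph be planar with maximum degree $\Delta\ge1$, not counting self-loops, and let $n_i=d$ for all $i$. With $t=\min\{d,\Delta\}$,*
$$\tfrac14t^{1/4}\le\kappa_C\le\kappa_E\le5t^{1/4},\qquad\kappa_S\le5\sqrt d .$$
*For every $d$, some planar graph has $\kappa_S\ge\sqrt d/2$, and hence $\kappa_S\ge d^{1/4}\kappa_E/10$.*

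*Proof.* In (7), take $k=t$ at a vertex of degree $\Delta$, $k=1$ at $t$ of its neighbours, and $k=0$ elsewhere. This gives $\gamma_C\ge1+\sqrt t$.

Every planar graph has an orientation with out-degrees at most three [14]. For an edge $i\to j$, we have both
$$w_{ij}\le\sqrt d\,s_i\qquad\text{and}\qquad2w_{ij}\le\sqrt\Delta\,s_i+s_j/\sqrt\Delta .$$
Summing gives $\gamma_E\le1+\min\{6\sqrt d,4\sqrt\Delta\}\le7\sqrt t$.

The orientation also splits an admissible $m$ into its diagonal, a part with at most three nonzero entries per row, and a part with at most three per column. By Cauchy–Schwarz, their norms are at most $1$, $\sqrt{3d}$ and $\sqrt3$. Hence $\sqrt{\gamma_S}\le5\sqrt d$. Theorem 4.1 now gives the displayed bounds.

For the last claim, take the complete $d$-ary tree of depth $T\ge2$ and join every leaf to the root. The new edges can be drawn as nested arcs around one side of the tree, so the graph is planar. Let $F_{ij}=e_1e_b^\top$ when $i$ is the $b$-th child of $j$. Let $F_{ij}=d^{-T/2}e_1e_1^\top$ when $i$ is the root and $j$ is a leaf. All other blocks vanish. The nonzero rows of $F$ are orthonormal, so $\|F\|=1$.

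If balls of radii $r_i$ form a $\lambda$-contractive product, then
$$r_{\rm parent}\le\lambda r_{\rm child},\qquad d^{-T/2}\sum_{\text{leaves }j}r_j\le\lambda r_{\rm root}.$$
Thus $\lambda^{T+1}\ge d^{T/2}$, which gives $\lambda\ge\sqrt d/2$ for large $T$. ∎

In particular, $\mu<1/(5d^{1/4})$ guarantees an invariant product of ellipsoids on every such planar network, whatever its size and degrees. With the shapes fixed by the terminal cost, a rate of order $d^{-1/2}$ can be necessary.

### 5.2 Hubs with Scalar Neighbours

Fix $J\ge1$. The hubs are the $H$ points of $\prod_{c=1}^J\{1,\dots,2^c\}$, and each has dimension $d=J4^J$. For each $c$ and each value of the $c$-th coordinate, add $2^cH$ scalar subsystems of *class $c$*. Join each of them to the $2^{-c}H$ hubs having that value. Class $c$ thus has $N_c=4^cH$ members and $2^cH^2$ edges. Related logarithmic gaps between the spectral radius and subgraph densities are studied in [15].

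**Proposition 5.2.** *This network has $\gamma_E\ge H\sqrt J$ and $\gamma_C\le6H$. Consequently, $\kappa_E\ge c_0(\ln d)^{1/4}\kappa_C$ for a universal $c_0>0$.*

*Proof.* In (6), take $s=1$ on the hubs and $s=4^{-c}/J\in[1/d,1]$ on class $c$. Then $\sum_is_i=2H$, and each edge of class $c$ has weight $2^{-c}/\sqrt J$. The sum over ordered pairs is at least $2H^2\sqrt J$, which gives the first bound.

Now take any $k$ in (7). Let $v=\sqrt k$ on the hubs, let $x_c$ count the members of class $c$ with $k=1$, and put $x=\sum_cx_c$. Let $\bar v\le|v|/\sqrt H$ be the mean of $v$. Let $v_c$ be the conditional mean of $v$ given the $c$-th coordinate, minus $\bar v$, regarded as a vector indexed by the hubs. The $v_c$ are projections of $v$ onto mutually orthogonal subspaces, so $\sum_c|v_c|^2\le|v|^2$.

The sum of $v$ over the hubs adjacent to a member of class $c$ is $2^{-c}H$ times the corresponding value of $\bar v+v_c$. By Cauchy–Schwarz, the sum of $\sqrt{k_ik_j}$ over the edges of class $c$ is therefore at most
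$$H|v|\,\frac{x_c}{\sqrt{N_c}}+H\sqrt{x_c}\,|v_c| .$$
Since $x_c\le\min\{x,N_c\}$ and $\sqrt{N_c}$ doubles with $c$, we have $\sum_cx_c/\sqrt{N_c}\le4\sqrt x$. The total over all edges is thus at most
$$5H|v|\sqrt x\le\tfrac52H(|v|^2+x).$$
Counting both orientations and the self-loops gives $\gamma_C\le1+5H\le 6H$. The last claim follows from Theorem 4.1 and $d\le8^J$. ∎

## 6 CONCLUSION

The decay rate of a separable quadratic terminal cost that guarantees an invariant product of local sets has been determined, up to universal constants, for every undirected graph and all subsystem dimensions. In the worst case, freeing the shapes of the ellipsoids can gain a factor of order $d^{1/4}$. Passing to arbitrary sets can gain a further factor of order $(1+\ln d)^{1/4}$. Neither step can gain more. These results concern the existence of terminal sets. The size of the resulting feasible region and the case of directed graphs are not treated here.

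## APPENDIX

**Proof of Lemma 3.2.** If $\Phi(Z)=0$, all generators vanish. We may therefore assume $\Phi(Z)=1$ and $\Phi(Z^+)>0$. Put $a_{jl}=\sigma_l(Z_j)$. Definition (10) gives $a_{j,l-1}\le2a_{jl}$. Both $R$ and $L$ are monotone and subadditive on lists. Averaging over a standard Gaussian $y$ shows that, in $\mathbb R^{n_j}$,
$$L\le\sqrt{\pi n_j/2}\,R\le6\cdot4^{\ell_j}R .$$

*Step 1: layers of the input.* For each $l$, fix an optimal partition $Z'_{jl}\sqcup Z''_{jl}$ in (10). Assign $g\in Z_j$ to the least $l<\ell_j$ with $g\in Z''_{jl}$, and to $\ell_j$ if there is none. Denote the resulting layers by $Z_j^l$, and the union of those with index at least $l$ by $Z_j^{\ge l}$. Then
$$L(Z_j^l)\le7\cdot2^la_{jl},\qquad R(Z_j^{\ge l})\le4\cdot2^{-l}a_{jl}. \tag{12}$$
For $l<\ell_j$, the first bound follows from $Z_j^l\subseteq Z''_{jl}$. For $l=\ell_j$, it follows from $L(Z_j)\le6\cdot4^lR(Z'_{jl})+L(Z''_{jl})$. The second bound follows from $Z_j^{\ge l}\subseteq Z'_{j,l-1}$ for $l\ge1$, and from $R(Z_j)\le2a_{j0}$ for $l=0$.

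*Step 2: weights for the output.* For $0\le q\le\ell_i$, put
$$b_{iq}=\frac{\max_{q'}2^{-|q-q'|/2}\,\sigma_{q'}(Z_i^+)}{\sqrt3\,\Phi(Z^+)} .$$
Since $\sum_{q\in\mathbb Z}2^{-|q|}=3$,
$$\sum_{i,q}b_{iq}^2\le1,\qquad b_{i,q+1}\le\sqrt2\,b_{iq},\qquad\Phi(Z^+)\le\sqrt3\sum_{i,q}b_{iq}\,\sigma_q(Z_i^+). \tag{13}$$

*Step 3: the graph index.* Put $\alpha_{jl}=16^{-l}a_{jl}^2$, $\beta_{iq}=16^{-q}b_{iq}^2$ and
$$\Omega=\sum_{(i,j)\in\mathcal G}\sum_{q,l}4^{q+l}\min\{\beta_{iq},\alpha_{jl}\}.$$
For $t>0$, let $k_i(t)$ be the largest $16^l$ with $l\le\ell_i$ and $\max\{\alpha_{il},\beta_{il}\}>t$, or zero if there is none. Then $k_i(t)\in\{0,\dots,n_i\}$ and
$$\int_0^\infty\sum_ik_i(t)\,dt\le\sum_{i,l}(a_{il}^2+b_{il}^2)\le2 .$$
Write each minimum in $\Omega$ as the measure of the set of $t$ below both of its arguments. Summing the geometric series in $q$ and $l$ and using (7) gives
$$\Omega\le\frac{16}9\int_0^\infty\sum_{\mathcal G}\sqrt{k_i(t)k_j(t)}\,dt\le4\gamma_C . \tag{14}$$

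*Step 4: partitions of the output.* Fix $(i,q)$. Put the image of $Z_j^l$ into the first part of $Z_i^+$ if $\alpha_{jl}\le\beta_{iq}$, and into the second part otherwise. Let $R_{iq}$ be the circumradius of the first part and $L_{iq}$ the length of the second. Then $\sigma_q(Z_i^+)\le2^qR_{iq}+2^{-q}L_{iq}$.

By (8) and Cauchy–Schwarz, $R_{iq}^2$ is at most the sum over $j\in\mathcal N_i$ of the squared circumradii of the selected sublists of $Z_j$. Apply (12) at the least selected index $l$ for each $j$. This gives
$$R_{iq}^2\le16\sum_{j\in\mathcal N_i}\ \sum_{l:\,\alpha_{jl}\le\beta_{iq}}4^l\alpha_{jl},$$
and hence
$$\sum_{i,q}b_{iq}2^qR_{iq}\le\Big(\sum_{i,q}4^qR_{iq}^2\Big)^{1/2}\le4\sqrt\Omega .$$

For the second part, put $\xi_{ijl}=\sum_{q:\,\beta_{iq}<\alpha_{jl}}2^{-q}b_{iq}$. By (13), this sum is at most $2+\sqrt2$ times its first term. Therefore $\xi_{ijl}^2\le12\sum_q4^q\min\{\beta_{iq},\alpha_{jl}\}$. Using (8), (12) and Cauchy–Schwarz,
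$$\sum_{i,q}b_{iq}2^{-q}L_{iq}=\sum_{j,l}\sum_{g\in Z_j^l}\sum_{i\in\mathcal N_j}\xi_{ijl}|F_{ij}g|\le7\sum_{j,l}a_{jl}\Big(4^l\sum_{i\in\mathcal N_j}\xi_{ijl}^2\Big)^{1/2}\le7\sqrt{12\,\Omega}.$$
Together with (13) and (14), these bounds give
$$\Phi(Z^+)\le2\sqrt3\,(4+7\sqrt{12})\sqrt{\gamma_C}<100\sqrt{\gamma_C}.\qquad∎$$

**Proof of Lemma 4.1.** This is the weighted form of the argument in [10], with the root bound of Heilmann and Lieb [16]. We use the following consequence of [11, Theorems 3.4 and 4.5]. If $v_1,\dots,v_r$ are independent, finitely supported random vectors, then for some outcome the largest eigenvalue of $\sum_av_av_a^\top$ is at most the largest root of its expected characteristic polynomial, which is real-rooted.

Give the entries independent uniform signs, obtaining a matrix $V$, and let
$$S=\begin{pmatrix}0&V\\V^\top&0\end{pmatrix}.$$
For large $c$, the matrix $S+cI$ has the above form. Indeed, use the vectors $\sqrt{|V_{ab}|}\,(e_a\pm e_b)$ together with deterministic multiples of coordinate vectors. The largest eigenvalue of $S$ is $\|V\|$. It therefore suffices to show that $\mathbb E\det(xI-S)>0$ for $x\ge1+\sqrt2$.

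For an index set $U$, let $\chi_U=\mathbb E\det(xI-S_U)$, where $S_U$ is the principal submatrix and $\chi_\emptyset=1$. Only involutions contribute to the expectation, so
$$\chi_U=x\,\chi_{U\setminus a}-\sum_{b\in U\setminus a}S_{ab}^2\,\chi_{U\setminus\{a,b\}} .$$
By induction on $|U|$, we have $\chi_U>0$, and the ratio $\chi_U/\chi_{U\setminus a}$ is at least $\sqrt2$ when $a$ indexes a row of $V$ and at least $1$ when it indexes a column. The two induction steps are $x-1\ge\sqrt2$ and $x-2/\sqrt2\ge1$. ∎

**A construction used for Lemmas 4.2 and 4.3.** We use a simple packing fact. Numbers in $[0,1]$ whose sum is at most an integer $k\ge1$ can be split into $k$ groups with sums at most $2$. To do so, add each number in turn to the currently lightest group.

Work on an induced subnetwork, and set all other blocks of $F$ to zero. Choose positive symmetric weights $w_{ij}$ on its pairs, and put $\omega_i=\sum_jw_{ij}$ and $W=\sum_i\omega_i$. Partition the neighbours of each $i$ into *channels*, and write $[ij]$ for the channel of $i$ that contains $j$. Reserve $k_u\ge1$ coordinates of $x_i$ for each channel $u$ of $i$, disjointly, so that $\sum_uk_u\le n_i$. Define
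$$\omega_u=\sum_{j\in u}w_{ij},\qquad\eta_u=\frac{\omega_u}{k_u},\qquad m_{ij}^2=\frac{w_{ij}}{k_{[ij]}\max\{\eta_{[ij]},\eta_{[ji]}\}}. \tag{15}$$

Each row of $F_{ij}$ reserved for $[ij]$ receives one entry of modulus $m_{ij}$, placed in a column reserved for $[ji]$. All other entries vanish. A row of $F$ in channel $u$ has squared norm $\sum_{j\in u}m_{ij}^2\le1$. The squares of the entries destined for a channel $v$ of $j$ sum to $\sum_{i\in v}k_{[ij]}m_{ij}^2\le k_v$. By the packing fact and Lemma 4.1, the columns and signs can be chosen so that $\|F\|\le1+\sqrt2$.

For positive numbers $c_{ij}$, write $\langle c_{ij}\rangle=\prod c_{ij}^{\,w_{ij}/W}$. This geometric mean is multiplicative, is unchanged when $i$ and $j$ are exchanged, and is at most the arithmetic mean with the same weights. We need two further facts.

First, let $s_i>0$ and $D_i=\omega_i/s_i$. The arithmetic mean of $1/D_i+1/D_j$ is $2\sum_is_i/W$, so
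$$\langle\min\{D_i,D_j\}\rangle\ge\frac{W}{2\sum_is_i}. \tag{16}$$

Second, suppose that positive numbers $r_u$ satisfy $\theta r_u\ge\sum_{j\in u}c_{ij}r_{[ji]}$ for every channel $u$ of every $i$. Then
$$\theta\ge\langle c_{ij}\,\omega_{[ij]}/w_{ij}\rangle . \tag{17}$$
To see this, apply the arithmetic–geometric mean inequality with weights $w_{ij}/\omega_u$. Raise the result to the power $\omega_u/W$, multiply over all channels, and cancel $\langle r_{[ij]}\rangle=\langle r_{[ji]}\rangle$.

**Proof of Lemma 4.2.** Let $m$ attain (5). For each $j$, pack the numbers $m_{ij}^2$, $i\in\mathcal N_j$, into $n_j$ groups with sums at most $2$. Put $F_{ij}=\pm m_{ij}e_1e_b^\top$, where $b$ is the group of $i$, and choose the signs by Lemma 4.1. For balls of radii $r_i$, condition (2) with $y=e_1$ gives $mr\le\lambda r$. Hence $\lambda_S(F)\ge\rho(m)$.

Next let $k$ attain (7). Build $F'$ by the construction above on the support of $k$, with one channel of size $k_i$ per subsystem, $w_{ij}=\sqrt{k_ik_j}$ and $s=k$. Then $\eta_{[ij]}=D_i$.

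Given a $\lambda$-contractive product of convex bodies, let $r_i>0$ be the least value of $h_i(e_a)$ over the reserved coordinates $a$. Condition (2) gives $\lambda r_i\ge\sum_jm_{ij}r_j$. By (17), (15), the identity $\langle k_i\rangle=\langle w_{ij}\rangle$, and (16),
$$\lambda^2\ge\Big\langle\frac{D_i^2\,k_i}{w_{ij}\max\{D_i,D_j\}}\Big\rangle=\langle\min\{D_i,D_j\}\rangle\ge\frac{\gamma_C}2 .\qquad∎$$

**Proof of Lemma 4.3.** Use the construction with $w_{ij}=w_{ij}(s)$. Put
$$z_{ij}=\min\{n_i,\max\{1,s_i/s_j\}\},\qquad\tau_{ij}=s_i/z_{ij}.$$
If $s_i\le s_j$, then $\tau_{ij}=s_i\le\tau_{ji}$ and $w_{ij}=s_i\sqrt{z_{ji}}$. By symmetry, every pair satisfies
$$\sqrt{s_is_j\tau_{ij}\tau_{ji}}=w_{ij}\max\{\tau_{ij},\tau_{ji}\}. \tag{18}$$

Let $\nu_{ij}$ be the largest number in $\{1,2,4,\dots\}$ with $2\nu_{ij}-1\le z_{ij}$, so that $z_{ij}/4\le\nu_{ij}\le z_{ij}$. A channel $u$ of $i$ consists of all neighbours $j$ that share a value $\nu_u$ of $\nu_{ij}$. Its size is
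$$k_u=\lceil\nu_u\omega_u/\omega_i\rceil .$$
If $\nu$ is the largest value occurring at $i$, there are at most $1+\log_2\nu\le\nu$ channels. Thus $\sum_uk_u<2\nu$, so $\sum_uk_u\le2\nu-1\le n_i$, as required.

Put $\bar\eta_{ij}=\omega_i/\nu_{ij}$. Then
$$\eta_{[ij]}\le\bar\eta_{ij},\qquad D_i\tau_{ij}\le\bar\eta_{ij}\le4D_i\tau_{ij},\qquad\Big\langle\frac{\bar\eta_{ij}}{\eta_{[ij]}}\Big\rangle\le\frac1W\sum_i\omega_i\sum_{u\text{ of }i}\frac{k_u}{\nu_u}\le3 . \tag{19}$$
The last inequality uses $k_u/\nu_u\le\omega_u/\omega_i+1/\nu_u$.

Suppose that (3) holds for this $F$. Let $r_u$ be the least diagonal entry of $Q_i$ over the coordinates of channel $u$. The diagonal of (3) gives
$$\lambda^2r_u\ge\sum_{j\in u}\frac{m_{ij}^2}{p_{ij}}\,r_{[ji]} .$$
Also $\langle p_{ij}\omega_i/w_{ij}\rangle\le1$, because the corresponding arithmetic mean equals one. Therefore (17), (15) and (19) give
$$\lambda^2\ge\Big\langle\frac{\omega_i}{w_{ij}}\cdot\frac{\eta_{[ij]}}{\max\{\eta_{[ij]},\eta_{[ji]}\}}\Big\rangle\ge\frac1{12}\Big\langle\frac{D_i^2}{\max\{D_i,D_j\}}\Big\rangle\Big\langle\frac{s_i\tau_{ij}}{w_{ij}\max\{\tau_{ij},\tau_{ji}\}}\Big\rangle .$$
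On the right, the first mean equals $\langle\min\{D_i,D_j\}\rangle$, and the second equals one by (18). By (16), $\lambda^2\ge W/(24\sum_is_i)$. Lemma 3.1(b) converts this into the claimed bound on $\lambda_E(F)$. ∎

**Proof of Lemma 4.4.** Let $m$ attain (5). Pass to an irreducible principal submatrix with the same spectral radius $\theta$. Let $x$ and $y$ be its positive left and right eigenvectors, with $x^\top y=1$. Put $s_i=x_iy_i$, extended by zero, and $f_{ij}=x_im_{ij}y_j/\theta$. Then $f$ is a probability distribution, and both of its marginals equal $s$.

Write $\langle\cdot\rangle_f$ for the geometric mean with weights $f$. Since $m_{ij}s_i/f_{ij}=\theta y_i/y_j$ on the support of $f$,
$$\theta^2=\Big\langle\frac{m_{ij}^2s_is_j}{f_{ij}^2}\Big\rangle_f=\Big\langle\frac{m_{ij}^2\max\{s_i,s_j/n_j\}}{f_{ij}}\Big\rangle_f\ \Big\langle\frac{\min\{s_j,n_js_i\}}{f_{ij}}\Big\rangle_f .$$
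Bound each factor by its arithmetic mean. The first is at most $2$ by admissibility. The second is at most $\sqrt d\,\gamma_E$, because $\min\{s_j,n_js_i\}\le\sqrt d\,w_{ij}(s)$. This proves the first inequality.

For the second inequality, let $s$ attain (6) and put $c=\sqrt{1+\ln d}$. Define
$$k_i(t)=\min\{n_i,\lceil s_i/(ct)\rceil\}\quad\text{for }0<t<cs_i,$$
and $k_i(t)=0$ otherwise. Then
$$\int_0^\infty k_i(t)\,dt\le cs_i+\frac{s_i}{c}\sum_{a=1}^{n_i-1}\frac1a\le2cs_i .$$
If $0<s_i\le s_j$ and $0<t<cs_i$, then $k_i(t)\ge1$ and $k_j(t)\ge\min\{n_j,s_j/(c^2s_i)\}$. Hence
$$\int_0^\infty\sqrt{k_i(t)k_j(t)}\,dt\ge\min\{c\sqrt{n_j}\,s_i,\sqrt{s_is_j}\}\ge w_{ij}(s).$$
Pairs with $s_is_j=0$ have weight zero. Summing over $\mathcal G$ and applying (7) for each $t$ gives $\gamma_E\le2c\,\gamma_C$. ∎
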